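# Variational Bayes under Arbitrary Misspecification: A Sharp Threshold for Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayes (VB) often makes nearly the same predictions as exact Bayesian inference. Wang and Blei explained this by proving that the error from a misspecified model dominates the error from the variational approximation. Their argument needs a regular model whose posterior converges to a fixed point. We determine when the conclusion holds without this structure.

Let $K$ be the Kullback–Leibler (KL) divergence from the approximate to the exact posterior, and let $C$ be the divergence of the two from the prior. For every model, prior and i.i.d. data distribution, we prove a finite-sample inequality showing that the two posteriors agree when $K^2C=o(n)$, even if neither converges. Under a mild tail condition, their predictive distributions merge in total variation. With bounded likelihood ratios, a misspecification error of size $\varepsilon$ dominates the variational error when $K^2C=o(n\varepsilon^2)$.

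This threshold is sharp, already for the global optimum of mean-field VB. For Lipschitz models with $d$ parameters it becomes $d\log n=o(n^{1/3})$, which is sharp including the logarithm. The results cover non-identifiable mixtures, neural network classifiers, and local optima with a near-optimal objective.

## 1 Introduction

A Bayesian prediction averages the densities of a model over the posterior. The posterior is usually too expensive to compute, so VB substitutes a simpler distribution, found by maximizing the evidence lower bound (ELBO). The substitute can be crude: it drops correlations and may miss most of the modes. Yet its predictions are often hard to tell from the exact ones.

Wang and Blei [21] traced this to misspecification. In a regular model with a unique best parameter $\theta^*$, both posteriors shrink to $\theta^*$. The distance between their predictions then vanishes, while the distance to the truth does not.

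Many models fitted by VB have no such $\theta^*$. Mixtures and neural networks are not identifiable, and their dimension may grow with the data. Several different densities may also fit the truth equally well, in which case the exact posterior can move among them forever [5]. When does VB follow it?

**Main idea.** We compare the two posteriors directly, without finding a limit for either.

Let $x_{1:n}$ be i.i.d. with density $p_0$ and law $P_0$. Take a model $\{p_\theta:\theta\in\Theta\}$ with prior $\Pi$ and posterior $\Pi_n$. An *approximate posterior* is any distribution $q$ on $\Theta$ that depends measurably on the data. The two predictive densities are
$$p_q=\int p_\theta\,dq(\theta),\qquad p_{\rm exact}=\int p_\theta\,d\Pi_n(\theta).$$
Following [21], the *variational error* is the distance from $p_q$ to $p_{\rm exact}$, and the *misspecification error* is the distance from $p_{\rm exact}$ to $p_0$.

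Our results involve the gap and the complexity,
$$\mathrm{gap}(q)=\mathrm{KL}(q\|\Pi_n),\qquad \mathrm{comp}(q)=\mathrm{KL}(q\|R)+\mathrm{KL}(\Pi_n\|R).$$
The gap is the log evidence minus the ELBO. The reference $R$ is any nonrandom distribution on $\Theta$, by default the prior. If these quantities have sizes $K$ and $C$, and the misspecification error has size $\varepsilon$, then the misspecification error dominates when
$$K^2C\ll n\varepsilon^2 .\tag{1}$$

Why should two posteriors agree when neither converges? A distribution with gap $K$ can only favor regions of posterior mass roughly $e^{-K}$ or more. Disagreement therefore requires a near tie between different densities. But misspecification breaks ties, because the log likelihoods of competing wrong densities fluctuate on the scale $\varepsilon\sqrt n$. Among $e^C$ independent competitors, the winner leads by about $\varepsilon\sqrt{n/C}$, and (1) says that this lead exceeds $K$. Our main theorem shows that no model, whatever its dependence structure or tails, produces closer ties than independent competitors do.

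Section 2.1 gives the general inequality, and Section 2.2 turns it into statements about prediction. Sections 2.3 and 2.4 treat parametric models, local latent variables and examples. Section 3 proves sharpness.

**Related work.** Three lines of work bear on this paper.

The first is the theory of VB. Variational Bernstein–von Mises theorems [20, 21, 25] assume a unique, nonsingular optimum. Risk bounds [1, 23] compare VB with the truth, so under misspecification they do not say which of several equally good densities it selects. Nguyen et al. [16], using a device of Ray and Szabó [18], show that a bounded gap preserves convergence to a fixed point mass. Pham et al. [17] find limit laws in overfitted mixtures that contain the truth. Coker et al. [8] show that mean-field predictions can differ from exact ones in networks whose width grows while the data stay fixed.

The second concerns misspecified posteriors. They concentrate near the *set* of KL minimizers [5, 12, 14], and Mildner [14] describes their behavior under multiple minimizers as a central open challenge. Among finitely many tied models, the posterior is known to pick one at random with high confidence [11, 22]. In rich models it can also remain spread out [10]. Our case $q=\Pi_n$ shows that it picks a single density whenever its complexity is $o(n)$.

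The third concerns near ties in random optimization, and contains the closest precursors of Theorem 1. Caponnetto and Rakhlin [6] prove that, over a fixed bounded Donsker class, the functions within $o(\sqrt n)$ of the minimal total loss have vanishing diameter. Kur et al. [13] treat least squares over larger convex classes. For $M$ Gaussian variables, anti-concentration bounds with a factor $\sqrt{\log M}$ are due to Nazarov [15] and, for differences of maxima, to Belloni et al. [3]. The latter reach non-Gaussian data through a central limit theorem, at the cost of further powers of $\log M$. We obtain the Gaussian rate without a normal approximation, moment conditions or entropy conditions.

The proofs borrow several devices. These are conditioning on a doubled sample [19], bounded transforms of likelihood ratios as in [2], averaged leave-out evidence ratios as in [4], sampling $e^{\rm KL}$ points from a reference measure [7], and PAC-Bayes inequalities [24]. The counterexample builds on Derrida's random energy model [9].

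## 2 Variational Bayes under arbitrary misspecification

Throughout, $p_\theta(x)$ is jointly measurable and $r_\theta=p_\theta/p_0$. Events involving $\Pi_n$ include the requirement that the evidence is positive and finite. We write $\mathrm{TV}$ for total variation and $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance.

### 2.1 The VB posterior and the exact posterior

The data cannot distinguish densities in regions that $p_0$ never visits. A theorem without assumptions therefore needs a distance that ignores such regions. Define
$$s_\theta(x,x')=\sqrt{\frac{2r_\theta(x)}{r_\theta(x)+r_\theta(x')}},$$
with $s_\theta=1$ when the denominator vanishes. If one of $x,x'$ came from $p_\theta$ and the other from $p_0$, then $s_\theta^2/2$ is the probability that $x$ came from $p_\theta$. With norms in $L^2(P_0\otimes P_0)$, put
$$\rho(\theta,\theta')=\|s_\theta-s_{\theta'}\|,\qquad \rho_0(\theta)=\|s_\theta-1\|.$$
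Since $s_\theta(x,x')^2+s_\theta(x',x)^2=2$, we have $\|s_\theta\|=1$, and both distances are at most $\sqrt2$. The second is the distance to the truth. When likelihood ratios are bounded above and below, $\rho$ is equivalent to $H$ (Lemma 7).

For independent draws $\theta\sim q$ and $\theta'\sim\Pi_n$, with the data held fixed, let
$$\Delta(q)=\mathbb E\,\rho(\theta,\theta'),\qquad \mathrm{mis}(q)^2=\mathbb E\big[\rho_0(\theta)^2+\rho_0(\theta')^2\big].$$
These measure the disagreement between the posteriors and their distance from the truth.

**Theorem 1** (Agreement of the two posteriors). *There is a universal constant $c$ such that the following holds for every $n$, data distribution, model, prior, reference $R$ and approximate posterior $q$. Let $K,C\ge1$, and let $\mathcal E=\{\mathrm{gap}(q)\le K,\ \mathrm{comp}(q)\le C\}$.*

1. *For every $\delta>0$,*
$$\mathbb P\big(\mathcal E,\ \Delta(q)\ge\delta\big)\le \frac{c}{\delta^2}\sqrt{\frac{K^2C}{n}} .$$
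2. *For every $\varepsilon>0$ and $\lambda\in(0,1]$,*
$$\mathbb P\big(\mathcal E,\ \Delta(q)\ge\lambda\max\{\varepsilon,\mathrm{mis}(q)\}\big)\le \frac{c}{\lambda^6}\sqrt{\frac{K^2C}{n\varepsilon^2}} .$$

*Proof sketch.* There are three steps.

1. Take a finite model and pair each observation with an independent copy. For a random subset of the pairs, hide which member was observed. Let $D$ be the average ratio of the evidence before and after hiding. By symmetry, $\mathbb ED=1$.
2. Jensen's inequality shows that $D$ can hardly exceed one, and that a near tie lowers this bound by a constant factor. Since $\mathbb ED=1$, near ties are rare.
3. Reduce an arbitrary model to a finite one by sampling $e^{O(C)}$ parameters from $R$.

Appendix A gives the full proof. ∎

The theorem does not depend on how $q$ was computed, and its event can be checked without knowing the evidence. Let $R=\Pi$, and let $\Gamma$ be the supremum of the log likelihood minus the ELBO of $q$. Then $\mathrm{gap}(q)\le\Gamma$ and $\mathrm{comp}(q)\le2\Gamma$. So an ELBO within $o(n^{1/3})$ of the maximal log likelihood guarantees agreement.

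### 2.2 The two predictive distributions

Now consider a sequence of problems in which the truth, model, prior and reference may all depend on $n$.

**Assumption 1** (Uniform integrability). *As $B\to\infty$, $\ \sup_{n,\theta}P_\theta\{p_\theta>Bp_0\}\to0$.*

This says that the model puts little mass where the truth has almost none. Some such condition is needed. If two densities agree on the support of $p_0$ and differ elsewhere, a uniform posterior on them never moves. A point mass on either has gap $\log2$ and predicts differently. For a fixed truth that gives every label positive probability, Assumption 1 holds for all classification models (Appendix D).

To compare errors that both tend to zero, we use a stronger condition.

**Assumption 2** (Bounded likelihood ratios). *There is a constant $B$ with $p_0/B\le p_\theta\le Bp_0$ for all $n$ and $\theta$.*

**Theorem 2** (Dominance of the misspecification error). *Suppose $\mathrm{gap}(q)=O_P(K_n)$ and $\mathrm{comp}(q)=O_P(C_n)$, where $K_n,C_n\ge1$.*

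1. *Under Assumption 1, if $K_n^2C_n=o(n)$, then*
$$\mathrm{TV}(p_q,p_{\rm exact})\le \mathbb E_{q\otimes\Pi_n}\mathrm{TV}(p_\theta,p_{\theta'})\xrightarrow{P}0 .$$
*If also $\liminf_n\inf_\theta \mathrm{TV}(p_0,p_\theta)>0$, then*
$$\frac{\mathrm{TV}(p_q,p_{\rm exact})}{\mathrm{TV}(p_0,p_{\rm exact})}\xrightarrow{P}0 .\tag{2}$$
2. *Under Assumption 2 with $R=\Pi$, if $K_n^2C_n=o(n\varepsilon_n^2)$, then*
$$\frac{H(p_q,p_{\rm exact})}{\max\{\varepsilon_n,H(p_0,p_{\rm exact})\}}\xrightarrow{P}0 .\tag{3}$$
3. *Under Assumption 2 with $R=\Pi$, if $K_n+C_n=o(n)$, then*
$$\mathrm{KL}(p_0\|p_q)\le \mathrm{KL}(p_0\|p_{\rm exact})+o_P(1).$$

*Proof sketch.* Part 1 follows by comparing $\rho$ with total variation. For the other parts we also apply Theorem 1 to $\Pi_n$ itself, which shows that a posterior draw is close to $p_{\rm exact}$. PAC-Bayes inequalities then show that a draw from $q$ is not much farther from the truth. See Appendix B. ∎

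Equation (2) is the conclusion of Theorem 2 of Wang and Blei [21]. Here it needs no unique optimum, consistent tests, local asymptotic normality or fixed dimension. Part 2 allows the misspecification to shrink with $n$.

Part 3 separates two meanings of predicting as well as exact Bayes. Matching its test log loss needs only $K+C=o(n)$. Making the same predictions requires (1) in general, as Section 3 shows.

### 2.3 Parametric models and local latent variables

Let $\Theta\subset\mathbb R^d$, where $d$ may grow with $n$. The mean-field family consists of all product distributions on $\mathbb R^d$. Lipschitz constants refer to the sup norm.

**Assumption 3** (Polynomial smoothness). *There are a constant $b>0$ and nonrandom closed cubes $T=T_n\subset\Theta$, with side length in $[1,n^b]$, such that the following holds with probability tending to one. We have $\Pi_n(T^c)\le e^{-\sqrt n}$, and on $T$ the posterior has a Lebesgue density whose logarithm is $n^b$-Lipschitz.*

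This allows any number of modes, flat directions and singularities.

We also consider models $p_\theta(x)=\int p_\theta(x,z)\,dz$ with one local latent variable per observation. There VB approximates the joint posterior of $(\theta,z_{1:n})$ by $\prod_kq(\theta_k)\prod_iq(z_i)$, and predicts with the marginal of $\theta$.

**Theorem 3** (The dimension threshold). *Suppose Assumption 3 holds.*

1. *The optimal mean-field gap is $O_P(d\log n)$.*
2. *The same bound holds for the optimal joint gap with local latent variables, provided $\log p_\theta(x,z)$ is $L(x)$-Lipschitz on $T$ for every $z$, and $\sum_iL(x_i)\le n^b$ with probability tending to one. The joint gap bounds the gap of the marginal of $\theta$.*
3. *Suppose also that Assumption 1 holds and $d\log n=o(n^{1/3})$. Then the conclusions of Theorem 2.1 hold for every $q$ with $\mathrm{gap}(q)=o_P(n^{1/3})$.*

*Proof sketch.* The uniform distribution on a small cube at the posterior mode has gap $O(d\log n)$. With $R$ uniform on $T$, the complexity has the same order. Hence $K^2C$ is of order $(d\log n)^3$. See Appendix C. ∎

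In particular, the conclusion holds for any local optimum whose ELBO is within $o_P(n^{1/3})$ of the global one. This partly answers the question about local optima raised in [21].

### 2.4 Two applications

Appendix D verifies the assumptions for two families. The first is Gaussian or Student-$t$ location mixtures, with any fixed number of components, fitted to any positive density with a finite mean. The second is ReLU network classifiers of fixed depth and growing width, with Gaussian priors and factorized Gaussian approximations. Neither needs any information about the set of KL minimizers.

## 3 Sharpness

Beyond the threshold, dominance fails for mean-field VB itself, even with a product prior and exact optimization.

**Theorem 4** (The thresholds are sharp). *There is a fixed truth $P_0$ for which the following holds. Below, $q$ is any mean-field distribution whose ELBO is within one of the mean-field supremum.*

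1. *Let $\varepsilon_n\in(0,1/4]$, $C_n\to\infty$, $C_n=o(n\varepsilon_n^2)$ and $K_n^2C_n/(n\varepsilon_n^2)\to\infty$. There are models on unit cubes, with uniform priors $\Pi=R$, that satisfy Assumption 2 and $\inf_\theta\mathrm{TV}(p_0,p_\theta)\ge\varepsilon_n/2$. In these models $\mathrm{gap}(q)=O_P(K_n)$ and $\mathrm{comp}(q)=O_P(C_n)$, but*
$$\mathrm{TV}(p_0,p_{\rm exact})=\big(\tfrac12+o_P(1)\big)\varepsilon_n,\qquad \mathrm{TV}(p_q,p_{\rm exact})\ge\big(\tfrac12-o_P(1)\big)\varepsilon_n .\tag{4}$$
*Both (2) and (3) fail.*
2. *If $d_n\log n/n^{1/3}\to\infty$, there are models on $[0,1]^{d_n}$, with uniform priors, that satisfy Assumptions 1–3 and $\inf_\theta\mathrm{TV}(p_0,p_\theta)\ge1/8$, and for which (4) holds with $\varepsilon_n=1/4$.*

*Proof sketch.* The model contains up to $e^{O(C)}$ equally wrong densities with independent likelihoods. Most of them can be reached only when some auxiliary parameters satisfy a parity-type constraint. This constraint costs a product distribution order $K$ in the ELBO. The remaining densities have a constraint of the same prior mass that factorizes. Exact Bayes picks the best density overall, and VB confines itself to those with the factorizing constraint. See Appendix E. ∎

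## 4 Discussion

Dominance of the misspecification error does not depend on the posterior having a limit. It holds because the data separate competing wrong densities by a margin larger than the variational gap. Condition (1) is the precise worst-case form of this statement.

The results have limits. They assume i.i.d. observations, so they do not cover block models. They say nothing when the gap is of order $n$, as can happen when VB factorizes several latent variables within one observation. The counterexample is also a constructed one, and particular families may behave well in higher dimension. Whether $n^{1/3}$ is the true threshold for standard neural networks remains open.

## References

1. P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.* 48, 2020.
2. Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 2017.
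3. A. Belloni, E. X. Fang and S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.
4. J. Berger and L. Pericchi. The intrinsic Bayes factor for model selection and prediction. *JASA* 91, 1996.
5. R. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37, 1966.
6. A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *JMLR* 7, 2006.
7. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.
8. B. Coker, W. Bruinsma, D. Burt, W. Pan and F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. arXiv:2202.11670.
9. B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.
10. P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.* 12, 2017.
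11. J. Huggins and J. Miller. Reproducible model selection using bagged posteriors. *Bayesian Anal.* 18, 2023.
12. B. Kleijn and A. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* 34, 2006.
13. G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
14. T. Mildner. Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.
15. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
16. H. D. Nguyen, J. Westerhout, T. Guilmeau and J. Arbel. Consistency of variational approximations under bounded Kullback–Leibler divergence. arXiv:2606.13230.
17. T. M. Pham, D. Le and N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.
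18. K. Ray and B. Szabó. Variational Bayes for high-dimensional linear regression with sparse priors. *JASA* 117, 2022.
19. T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
20. Y. Wang and D. Blei. Frequentist consistency of variational Bayes. *JASA* 114, 2019.
21. Y. Wang and D. Blei. Variational Bayes under model misspecification. *NeurIPS*, 2019.
22. Z. Yang and T. Zhu. Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. *PNAS* 115, 2018.
23. F. Zhang and C. Gao. Convergence rates of variational posterior distributions. *Ann. Statist.* 48, 2020.
24. T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2006.
25. Y. Zhang and Y. Yang. Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.

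# Supplementary Material

Write $\ell(\theta)=\sum_i\log r_\theta(x_i)$ and $Z=\int e^\ell d\Pi$. Dropping a term that does not depend on $q$,
$$\mathrm{ELBO}(q)=\mathbb E_q\ell-\mathrm{KL}(q\|\Pi)=\log Z-\mathrm{gap}(q).$$
We use three standard inequalities for probability measures $\mu$ and $\nu$:
$$\mathbb E_\mu g\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^g,\tag{5}$$
$$\mathbb E_\mu\Big(\log\frac{d\mu}{d\nu}\Big)_+\le \mathrm{KL}(\mu\|\nu)+1,\tag{6}$$
$$\mu(A)\log\frac1{\nu(A)}\le \mathrm{KL}(\mu\|\nu)+\log2.\tag{7}$$
The value of $c$ may change between occurrences.

## A Proof of Theorem 1

We begin with finite models.

**Lemma 5.** *Fix $\theta_1,\dots,\theta_M$ with $M\ge2$, and weights $w_j\ge0$. Suppose $\rho_0(\theta_j)\le\varepsilon$ whenever $w_j>0$. Let $\pi_j\propto w_j\prod_ir_{\theta_j}(x_i)$ be the posterior. For $K\ge1$ and $\delta>0$, let $\mathcal B$ be the event that $\pi$ is well defined and*
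$$(\pi\otimes\pi)\{(j,l):\rho(\theta_j,\theta_l)\ge\delta\}\ge e^{-K}.$$
*Then*
$$\mathbb P(\mathcal B)\le\frac{108K\varepsilon}{\delta^2}\sqrt{\frac{\log M}{n}} .$$

*Proof.* Only indices with $w_j>0$ are used below. We may assume that $\delta\le2\varepsilon$, since otherwise $\mathcal B$ is empty, and that the claimed bound is less than one. Put
$$t=\frac{3K}{n\delta^2},\qquad \gamma=\frac1\varepsilon\sqrt{\frac{\log M}n},\qquad y=\frac{9t\log M}{\gamma}.$$
The claimed bound equals $4y$, so $y<1/4$. It follows that $t<\gamma$ and $\gamma<\delta^2/(108\varepsilon^2)\le1/27$.

*Step 1: a statistic with mean one.* Let $x'_{1:n}$ be an independent copy of the data. For $S\subset\{1,\dots,n\}$ define
$$u_{ji}=s_{\theta_j}(x_i,x_i')^2,\qquad \tilde w_j=w_j\prod_i\frac{r_{\theta_j}(x_i)+r_{\theta_j}(x_i')}2,\qquad Z_S=\sum_j\tilde w_j\prod_{i\notin S}u_{ji}.$$
Then $\tilde w_j\prod_iu_{ji}=w_j\prod_ir_{\theta_j}(x_i)$, so $Z_\emptyset$ is the normalizer of $\pi$.

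Swapping $x_i$ and $x_i'$ preserves the joint law, fixes $\tilde w_j$, and replaces $u_{ji}$ by $2-u_{ji}$. Hence $Z_S$ is invariant under the $2^{|S|}$ swaps within $S$, and equals the average of $Z_\emptyset$ over them. With the convention $0/0=1$, this gives $\mathbb E[Z_\emptyset/Z_S]=1$.

Let $S$ contain each index independently with probability $t$, and average over $S$ only:
$$D=\mathbb E_S[Z_\emptyset/Z_S].$$
Then $\mathbb ED=1$.

*Step 2: a near tie lowers $D$.* Put $\xi_{jli}=\sqrt{u_{ji}u_{li}}\in[0,2]$. These variables are i.i.d. in $i$, with mean $1-\rho(\theta_j,\theta_l)^2/2$. Let
$$W=\max\Big\{0,\ \max_{j,l}\sum_i(\xi_{jli}-\mathbb E\xi_{jli})\Big\}.$$
Suppose $Z_\emptyset>0$. Let $F$ be a set of pairs with $(\pi\otimes\pi)(F)=f>0$, and let $\omega$ be $\pi\otimes\pi$ conditioned on $F$. If $\pi_j>0$, then every $u_{ji}$ is positive. Dropping the other indices from $Z_S$ and using convexity of $v\mapsto v^{-2}$,
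$$\Big(\frac{Z_S}{Z_\emptyset}\Big)^2\ge \mathbb E_{\pi\otimes\pi}\prod_{i\in S}\xi_{jli}^{-2}\ge f\,\Big(\mathbb E_\omega\prod_{i\in S}\xi_{jli}\Big)^{-2}.$$
Rearranging and averaging over $S$,
$$D\le f^{-1/2}\,\mathbb E_\omega\prod_i\big(1+t(\xi_{jli}-1)\big)\le f^{-1/2}e^{tW}\,\mathbb E_\omega e^{-tn\rho(\theta_j,\theta_l)^2/2}.$$
Taking $F$ to be all pairs gives $D\le e^{tW}$. This also holds when $Z_\emptyset=0$, since then $D\le1$.

On $\mathcal B$, take $F=\{\rho\ge\delta\}$ to get $D\le e^{tW+K/2-3K/2}\le e^{tW-1}$. Since $W\ge0$,
$$1=\mathbb ED\le\mathbb Ee^{tW}-(1-e^{-1})\,\mathbb P(\mathcal B).\tag{8}$$

*Step 3: $W$ is small.* We have
$$\operatorname{Var}\xi_{jli}\le\|s_{\theta_j}s_{\theta_l}-1\|^2\le(\sqrt2\varepsilon+\varepsilon)^2\le6\varepsilon^2 .$$
Since $e^v\le1+v+v^2$ for $v\le1$, and $2\gamma\le1$,
$$\mathbb Ee^{\gamma W}\le1+M^2e^{6n\gamma^2\varepsilon^2}=1+M^8\le M^9 .$$
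As $t<\gamma$, Jensen's inequality gives $\mathbb Ee^{tW}\le M^{9t/\gamma}=e^y\le1+2y$. By (8), $\mathbb P(\mathcal B)\le4y$. ∎

Next we remove finiteness. Define
$$F_{\delta,\varepsilon}=\{(\theta,\theta'):\rho(\theta,\theta')\ge\delta,\ \rho_0(\theta)\le\varepsilon,\ \rho_0(\theta')\le\varepsilon\}.$$

**Lemma 6.** *Let $K,L\ge1$. Let $\mathcal B$ be an event on which there is a probability measure $\omega$, concentrated on $F_{\delta,\varepsilon}$, with $\omega\le e^K\,\Pi_n\otimes\Pi_n$ and $\omega\le e^L\,R\otimes R$. Then*
$$\mathbb P(\mathcal B)\le \frac{cK\varepsilon}{\delta^2}\sqrt{\frac Ln}.$$

*Proof.* Let $w$ be the density of the part of $\Pi$ that is absolutely continuous with respect to $R$. The corresponding part of $\Pi_n$ has density $g=we^\ell/Z$, and $\int g\,dR\le1$.

Let $N=\lceil32e^L\rceil$. Draw $\theta_1,\dots,\theta_{2N}$ i.i.d. from $R$, independently of the data. Give them the weights $w_j=w(\theta_j)1\{\rho_0(\theta_j)\le\varepsilon\}$, which do not depend on the data. The posterior of this finite model is $\pi_j\propto g(\theta_j)1\{\rho_0(\theta_j)\le\varepsilon\}$.

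Fix a data set in $\mathcal B$, and let $f=d\omega/d(R\otimes R)$. Almost everywhere,
$$f\le e^L,\qquad f(\theta,\theta')\le e^Kg(\theta)g(\theta')1_{F_{\delta,\varepsilon}}(\theta,\theta').$$
The average $U=N^{-2}\sum_{j\le N<l}f(\theta_j,\theta_l)$ has mean one. Each term has variance at most $e^L$, and terms sharing no index are independent. So $\operatorname{Var}U\le2e^L/N\le1/16$, and $U\ge1/2$ with probability at least $3/4$. By Markov's inequality, $\sum_jg(\theta_j)\le8N$ with probability at least $3/4$.

When both events occur, $\pi$ is well defined and
$$(\pi\otimes\pi)\{\rho\ge\delta\}\ge\frac{e^{-K}N^2U}{(8N)^2}\ge e^{-(K+5)} .$$
This inequality therefore holds with probability at least $\mathbb P(\mathcal B)/2$ over the data and the $\theta_j$. To bound the same probability from above, condition on the $\theta_j$ and apply Lemma 5, noting that $\log(2N)\le L+5$. ∎

*Proof of Theorem 1.* Let $\mu=q\otimes\Pi_n$. On $\mathcal E$,
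$$\mathrm{KL}(\mu\|\Pi_n\otimes\Pi_n)\le K,\qquad \mathrm{KL}(\mu\|R\otimes R)\le C .$$
Let $\eta\in(0,1]$. By (6) and Markov's inequality, the two log densities of $\mu$ exceed $8K/\eta$ and $8C/\eta$, respectively, on sets of $\mu$-mass at most $\eta/4$ each.

If $\mu(F_{\delta,\varepsilon})\ge\eta$, remove these two sets from $F_{\delta,\varepsilon}$ and condition $\mu$ on what remains. The remaining mass is at least $\eta/2$, and $\log(2/\eta)\le1/\eta$. So Lemma 6 applies with $9K/\eta$ and $9C/\eta$, and gives
$$\mathbb P\big(\mathcal E,\ \mu(F_{\delta,\varepsilon})\ge\eta\big)\le\frac{cK\varepsilon}{\eta^{3/2}\delta^2}\sqrt{\frac Cn}.\tag{9}$$

*Part 1.* Take $\varepsilon=\sqrt2$, so that $F_{\delta,\varepsilon}=\{\rho\ge\delta\}$. Put $\delta_k=2^{7k/8}\delta/24$. If $\mu(\rho\ge\delta_k)<2^{-k}$ for all $k\ge0$, then
$$\Delta(q)\le\delta_0+\sum_{k\ge0}2^{-k}\delta_{k+1}<\delta .$$
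Sum (9) over the pairs $(\delta_k,2^{-k})$. The series $\sum_k2^{3k/2-7k/4}$ converges, which proves part 1.

*Part 2.* First suppose $\mathrm{mis}(q)\le\varepsilon$ and $\Delta(q)\ge\lambda\varepsilon$. Then $\mathbb E_\mu\rho^2\le2\varepsilon^2$, and Cauchy–Schwarz gives
$$\lambda\varepsilon\le\lambda\varepsilon/2+\sqrt2\,\varepsilon\,\mu(\rho\ge\lambda\varepsilon/2)^{1/2}.$$
So $\mu(\rho\ge\lambda\varepsilon/2)\ge\lambda^2/8$. The pairs in which either point has $\rho_0>4\varepsilon/\lambda$ have mass at most $\lambda^2/16$. Hence $\mu(F_{\lambda\varepsilon/2,\,4\varepsilon/\lambda})\ge\lambda^2/16$, and (9) yields
$$\mathbb P\big(\mathcal E,\ \mathrm{mis}(q)\le\varepsilon,\ \Delta(q)\ge\lambda\varepsilon\big)\le\frac{cK}{\lambda^6\varepsilon}\sqrt{\frac Cn}.\tag{10}$$
In general, let $k\ge0$ be minimal with $\mathrm{mis}(q)\le2^k\varepsilon$. On the event of part 2, $\Delta(q)\ge(\lambda/2)2^k\varepsilon$. Apply (10) with $\lambda/2$ and $2^k\varepsilon$, and sum over $k$. ∎

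## B Proof of Theorem 2

The formula for $\rho$ makes sense for any two densities $p,p'$. Write $r,r'$ for their ratios to $p_0$, and $s,s'$ for the corresponding functions of pairs.

**Lemma 7.**

1. *Under Assumption 1, $\mathrm{TV}(p_\theta,p_{\theta'})\le3B^2\rho(\theta,\theta')+\psi(B)$ for all $B,n,\theta,\theta'$, where $\psi(B)\to0$ as $B\to\infty$.*
2. *For densities between $p_0/B$ and $Bp_0$, the distances $\rho$, $H$ and $\|r-r'\|_{L^2(P_0)}$ agree up to factors depending only on $B$.*

*Proof.* In both cases $\int r\,dP_0=\int r'\,dP_0=1$. Direct calculation gives
$$r(x)r'(x')-r(x')r'(x)=\tfrac12\big(r(x)+r(x')\big)\big(r'(x)+r'(x')\big)(s^2-s'^2).\tag{11}$$
Integrating the left side over $x'\sim P_0$ gives $r(x)-r'(x)$. Where all four ratios are at most $B$, the right side is at most $4\sqrt2B^2|s-s'|$ in absolute value.

For part 2, this gives $\|r-r'\|\le4\sqrt2B^2\rho$. Conversely, $s$ is a Lipschitz function of $(r(x),r(x'))\in[1/B,B]^2$. Finally, the square root is bi-Lipschitz on $[1/B,B]$.

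For part 1, let $A=\{\max(r,r')>B\}$, so that $P_0(A)\le2/B$. Split the double integral of the absolute value of (11) according to whether either point lies in $A$. This gives
$$\mathrm{TV}(p_\theta,p_{\theta'})\le2\sqrt2B^2\rho+P_\theta(A)+P_{\theta'}(A).$$
Here $P_\theta(A)\le2/\sqrt B+P_\theta\{p_\theta>\sqrt Bp_0\}$, which tends to zero uniformly. ∎

*Proof of Theorem 2.* Theorem 1 applies with large constant multiples of $K_n$ and $C_n$. It also applies to $\Pi_n$, which has gap zero and $\mathrm{comp}(\Pi_n)\le2\,\mathrm{comp}(q)$.

*Part 1.* Theorem 1.1 gives $\Delta(q)\to0$ in probability. Lemma 7.1 and convexity give the first claim. The same argument for $\Pi_n$, which needs only $C_n=o(n)$, shows that
$$\mathbb E_{\Pi_n}\mathrm{TV}(p_\theta,p_{\rm exact})\xrightarrow{P}0 .\tag{12}$$
Thus $\mathrm{TV}(p_0,p_{\rm exact})\ge\inf_\theta\mathrm{TV}(p_0,p_\theta)-o_P(1)$, and (2) follows.

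*Part 2.* Constants may now depend on $B$. Since $\mathrm{mis}(\Pi_n)\le\sqrt2\,\mathrm{mis}(q)$, Theorem 1.2 gives
$$\Delta(q)+\Delta(\Pi_n)=o_P(1)\big(\varepsilon_n+\mathrm{mis}(q)\big).\tag{13}$$
By Lemma 7.2 and convexity of the $L^2(P_0)$ norm,
$$H(p_q,p_{\rm exact})\le c\Delta(q),\qquad \mathbb E_{\Pi_n}H(p_\theta,p_{\rm exact})\le c\Delta(\Pi_n).\tag{14}$$
It remains to bound $\mathrm{mis}(q)$.

Put $h(\theta)=H(p_0,p_\theta)$ and $B'=(1+\sqrt B)^2$. Then
$$\mathbb E_{P_0}r_\theta^{1/2}=1-h^2/2,\qquad \mathbb E_{P_0}r_\theta^{-1}=1+\mathbb E_{P_0}\frac{(r_\theta-1)^2}{r_\theta}\le1+B'h^2 .$$
So $\int e^{\ell/2+nh^2/2}d\Pi$ and $\int e^{-\ell-nB'h^2}d\Pi$ have expectation at most one. By (5), uniformly over distributions $\nu$,
$$n\mathbb E_\nu h^2\le-\mathbb E_\nu\ell+2\mathrm{KL}(\nu\|\Pi)+O_P(1),\tag{15}$$
$$-\mathbb E_\nu\ell\le nB'\,\mathbb E_\nu h^2+\mathrm{KL}(\nu\|\Pi)+O_P(1).\tag{16}$$

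Let $\bar h=\mathbb E_{\Pi_n}h$, and let $\tilde q$ be $\Pi_n$ conditioned on $\{h\le2\bar h\}$. This set has mass at least $1/2$, so (6) gives $\mathrm{KL}(\tilde q\|\Pi)=O_P(C_n)$. By (16),
$$-\log Z\le-\mathrm{ELBO}(\tilde q)\le4nB'\bar h^2+O_P(C_n).$$
For $\nu\in\{q,\Pi_n\}$ we have $-\mathbb E_\nu\ell\le-\log Z+\mathrm{gap}(\nu)$. Insert this in (15), and use $K_n+C_n=o(n\varepsilon_n^2)$ and Lemma 7.2. We obtain
$$\mathrm{mis}(q)\le c\bar h+o_P(\varepsilon_n)\le cH(p_0,p_{\rm exact})+c\Delta(\Pi_n)+o_P(\varepsilon_n),$$
where the last step uses (14). By (13), with probability tending to one,
$$\mathrm{mis}(q)\le c\big(H(p_0,p_{\rm exact})+\varepsilon_n\big).$$
Now (13) and (14) give (3).

*Part 3.* Let $\kappa(\theta)=\mathrm{KL}(p_0\|p_\theta)$. Since $|\log r_\theta|\le\log B$, Hoeffding's lemma gives
$$\mathbb Ee^{\pm\gamma(\ell+n\kappa)}\le e^{n\gamma^2(\log B)^2/2}.$$
Take $\gamma=\sqrt{C_n/n}$ and apply (5). For $\nu\in\{q,\Pi_n\}$ this gives $|\mathbb E_\nu(\ell+n\kappa)|=O_P(\sqrt{nC_n})$. Also $\mathbb E_q\ell\ge\mathbb E_{\Pi_n}\ell-\mathrm{gap}(q)-\mathrm{comp}(q)$. By convexity,
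$$\mathrm{KL}(p_0\|p_q)\le\mathbb E_q\kappa\le\mathbb E_{\Pi_n}\kappa+o_P(1).$$
Finally, $|\kappa(\theta)-\mathrm{KL}(p_0\|p_{\rm exact})|\le2B\,\mathrm{TV}(p_\theta,p_{\rm exact})$, and (12) finishes the proof. ∎

## C Proof of Theorem 3

Work on the event in Assumption 3. Let $\pi$ be the posterior density on $T$, and let $\hat\theta$ maximize it there. Since $T$ has posterior mass at least $1/2$,
$$\pi(\hat\theta)\ge n^{-bd}/2.\tag{17}$$
Let $q^\circ$ be uniform on a subcube of $T$ that has side $n^{-b}$ and contains $\hat\theta$. On this subcube, $\pi\ge\pi(\hat\theta)/e$.

*Part 1.* The distribution $q^\circ$ is a product, and $\mathrm{gap}(q^\circ)\le2bd\log n+2$.

*Part 2.* The function $\log p_\theta(z\mid x)$ is $2L(x)$-Lipschitz on $T$. Hence the joint gap of $q^\circ(\theta)\prod_ip_{\hat\theta}(z_i\mid x_i)$ is at most
$$\mathrm{gap}(q^\circ)+2n^{-b}\sum_iL(x_i)\le\mathrm{gap}(q^\circ)+2$$
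with probability tending to one. Marginalizing does not increase KL divergence.

*Part 3.* By (7), $q(T^c)\le(\mathrm{gap}(q)+\log2)/\sqrt n\to0$. So conditioning the prior, the posterior and $q$ on $T$ changes every total variation distance in Theorem 2.1 by $o_P(1)$. By the chain rule, the new gap is at most $\mathrm{gap}(q)/q(T)=o_P(n^{1/3})$.

The subcube shows that $\Pi_n(T)\ge n^{-bd}\pi(\hat\theta)/e$. Let $R$ be uniform on $T$. The conditioned posterior then has density at most $en^{2bd}$ with respect to $R$. So the new complexity is at most the new gap plus $2+4bd\log n$, which is $o_P(n^{1/3})$. Theorem 2.1 applies with some $K_n=C_n=o(n^{1/3})$. ∎

## D Applications of Theorem 3

### D.1 Mixtures

**Corollary 8.** *Let $p_0$ be a fixed, everywhere positive density on a Euclidean space, with finite mean. Fit a Gaussian or Student-$t$ location mixture with fixed component shape, softmax weights and a fixed number of components. Put a uniform prior on a fixed cube of parameters with side at least one. Let $q$ be the marginal of $\theta$ under any mean-field fit of the parameters and assignments whose ELBO is within $o_P(n^{1/3})$ of the optimum. Then $\mathrm{TV}(p_q,p_{\rm exact})\to0$ in probability. If $p_0$ is outside the model, (2) holds.*

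*Proof.* By Scheffé's lemma, $\theta\mapsto r_\theta$ is continuous into $L^1(P_0)$. Its image is compact, hence uniformly integrable, which is Assumption 1. Compactness also gives $\inf_\theta\mathrm{TV}(p_0,p_\theta)>0$ when $p_0$ is outside the model.

The complete-data log likelihood is Lipschitz with $L(x)=c(1+\|x\|)$. So all hypotheses of Theorem 3 hold with $T=\Theta$ and $b=2$. ∎

### D.2 Neural network classifiers

**Corollary 9.** *Let $x=(v,y)$ have a fixed law, where $y$ lies in a finite set $\mathcal Y$, $\mathbb E\|v\|<\infty$, and every label has $p_0(y\mid v)>0$. Let $p_\theta(v,y)=p_0(v)p_\theta(y\mid v)$, where $p_\theta(y\mid v)$ is a softmax ReLU network of fixed depth. Give its $d$ weights and biases independent $N(0,1)$ priors, and suppose $d\log n=o(n^{1/3})$. Then the conclusions of Theorem 2.1 hold for every $q$ whose ELBO is within $o_P(n^{1/3})$ of the best factorized Gaussian.*

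*Proof.* We have $r_\theta\le1/p_0(y\mid v)$, and this envelope has mean $|\mathcal Y|$ under $P_0$. This gives Assumption 1 for any classifier.

By induction over the layers, $\log p_\theta(y\mid v)$ is $(1+\|v\|)(2dt)^c$-Lipschitz on $[-t,t]^d$ for $t\ge1$, where $c$ depends on the depth. So for a larger constant $c$, with probability tending to one, the log posterior density is $(nt)^c$-Lipschitz on all these cubes.

The conditional likelihood is at most one everywhere, and it equals $|\mathcal Y|^{-n}$ at $\theta=0$. Integrating over a cube of side $n^{-c}$ at the origin shows that the conditional evidence is at least $e^{-O(n)}$. The prior mass outside $T=[-n,n]^d$ is at most $2de^{-n^2/2}$. This proves Assumption 3.

Finally, take $q^\circ=N(\hat\theta,n^{-2c'}I)$, with $\hat\theta$ as in Appendix C. For a large constant $c'$, the Lipschitz bounds give $\mathbb E_{q^\circ}|\log\pi(\theta)-\log\pi(\hat\theta)|\le1$. The negative entropy of $q^\circ$ is $O(d\log n)$, so (17) gives $\mathrm{gap}(q^\circ)=O(d\log n)$. Thus $\mathrm{gap}(q)=o_P(n^{1/3})$, and Theorem 3.3 applies. ∎

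## E Proof of Theorem 4

Under $P_0$, an observation is a sequence $x=(x^0,x^1,\dots)$ of independent uniform signs. Write $\varepsilon=\varepsilon_n$.

The construction uses integers $m\ge16$, $a\ge1$ and $k\ge8$ with
$$\Lambda:=a\log m\asymp C_n,\qquad k\log m\ge K_n .$$
For part 1, take $m=16$, $a=\lceil C_n\rceil$ and $k=\lceil K_n\rceil+8$. The hypotheses say that $\Lambda\to\infty$, $\Lambda=o(n\varepsilon^2)$ and $\varepsilon\sqrt{n/\Lambda}=o(K_n)$. In particular, $K_n\to\infty$.

*Step 1: the competing densities.* Let $G_j=\sum_ix_i^j$. For $|v|<1$, put
$$\ell_j(v)=\sum_i\log(1+vx_i^j)=\tfrac n2\log(1-v^2)+G_j\operatorname{artanh}v .$$
Maximizing over $v$ and bounding the Bernoulli KL divergence by the $\chi^2$ divergence gives $\ell_j(v)\le G_j^2/n$.

Choose integers $\tau\to\infty$ so slowly that $\log\tau=o(\Lambda)$ and $\varepsilon\sqrt{n/\Lambda}\,\log\tau=o(K_n)$. The function $g(J)=\mathbb E\max_{1\le j\le J}G_j$ is nondecreasing and lies in $[0,\sqrt{2n\log J}]$. By the pigeonhole principle, there are consecutive powers $J_0$ and $J=\tau J_0\le m^a$ of $\tau$ with
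$$g(J)-g(J_0)\le\frac{\sqrt{2n\Lambda}}{\lfloor\Lambda/\log\tau\rfloor}.$$
Let $\ell^*=\max_{1\le j\le J}\ell_j(\varepsilon)$, attained at $j^*$. Let $\ell^\circ=\max_{1\le j\le J_0}\ell_j(\varepsilon)$, attained at $j^\circ$. By Markov's inequality,
$$0\le\ell^*-\ell^\circ=o_P\big(\min\{K_n,n\varepsilon^2\}\big).\tag{18}$$

By Lemma 7.2, the densities with ratios $1+\varepsilon x^j$, $1\le j\le J$, are at $\rho$-distance of order $\varepsilon$ from each other and from $p_0$. Let $\pi_j\propto e^{\ell_j(\varepsilon)}$. Lemma 5, applied with each fixed $K$, shows that $\sum_j\pi_j^2\to1$ in probability. Hence $\pi_{j^*}\to1$. By symmetry, $\mathbb E\sum_{j\le J_0}\pi_j=1/\tau\to0$. Therefore
$$\sum_{j=1}^Je^{\ell_j(\varepsilon)}=(1+o_P(1))e^{\ell^*},\qquad \mathbb P(j^*>J_0)\to1.\tag{19}$$

*Step 2: the model.* Let $\theta=(\alpha,\beta)\in[0,1]^a\times[0,1]^k$, with the uniform prior. Cut each axis into $m$ equal intervals. Number the cells of $\alpha$ by $j\in\{1,\dots,m^a\}$, and let $y_1,\dots,y_k\in\mathbb Z/m\mathbb Z$ be the interval indices of $\beta$. Call a cell of $\theta$ *good* if
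$$j\le J_0\ \text{ and }\ y_1=0,\qquad\text{or}\qquad J_0<j\le J\ \text{ and }\ y_1+\dots+y_k=0 .$$
For each $j\le J$, the good cells with index $j$ have total volume $v_0=m^{-a-1}$. Note that $\log(1/v_0)\le2\Lambda$.

Let $\zeta=1/(2m(a+k)n)$. On a good cell put $\varphi=2\min\{1,\mathrm{dist}/\zeta\}$, where $\mathrm{dist}$ is the sup-norm distance to the boundary of the cell. Put $\varphi=0$ elsewhere. The *core* $\{\varphi=2\}$ fills at least a fraction $1-1/n$ of each good cell. Define
$$r_\theta(x)=\big(1+\varepsilon\min\{\varphi,1\}\,x^j\big)\big(1+2\varepsilon\min\{2-\varphi,1\}\,x^0\big).$$

This is a density with respect to $P_0$, and Assumption 2 holds with $B=3$. At least one of the two coefficients is $\varepsilon$ or more, so $\mathrm{TV}(p_0,p_\theta)\ge\varepsilon/2$. Also $|r_\theta-1|\le4\varepsilon$. Since $\varphi$ vanishes on cell boundaries, $\log r_\theta(x)$ is $O(1/\zeta)$-Lipschitz in $\theta$.

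Let $V=G_0^2/n=O_P(1)$. With probability tending to one,
$$\ell=\ell_j(\varepsilon)\ \text{ if }\varphi=2,\qquad \ell\le\ell_j(\varepsilon)+V\ \text{ if }\varphi\ge1,\qquad \ell\le\ell^\circ-n\varepsilon^2\ \text{ if }\varphi<1.\tag{20}$$
The first two statements are immediate. For the third, $\ell\le\max_{1\le j\le J}G_j^2/n+\ell_0(2\varepsilon)$. The maximum is $O_P(\Lambda)=o_P(n\varepsilon^2)$, while
$$\ell^\circ-\ell_0(2\varepsilon)\ge\ell_1(\varepsilon)-\ell_0(2\varepsilon)\ge\tfrac32n\varepsilon^2-O_P(\varepsilon\sqrt n).$$

*Step 3: the exact posterior.* By (19) and (20), the cores with index $j^*$ contribute $(1-o(1))v_0e^{\ell^*}$ to $Z$. The other cores contribute $o_P(v_0e^{\ell^*})$. So does the set $\{1\le\varphi<2\}$, which fills at most a fraction $1/n$ of each good cell. So does the set $\{\varphi<1\}$, because $e^{-n\varepsilon^2}=o(v_0)$.

Thus $Z=(1+o_P(1))v_0e^{\ell^*}$, and with posterior probability $1-o_P(1)$ we have $r_\theta=1+\varepsilon x^{j^*}$. As $|r_\theta-1|\le4\varepsilon$, the first half of (4) follows. Moreover,
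$$\mathrm{KL}(\Pi_n\|\Pi)\le\sup\ell-\log Z\le2\Lambda+O_P(1).$$

*Step 4: the mean-field posterior.* The union of the cores with index $j^\circ$ is a product set. The uniform distribution on it has ELBO $\ell^\circ+\log v_0-o(1)$. So for large $n$,
$$\mathrm{ELBO}(q)\ge\ell^\circ+\log v_0-2.\tag{21}$$
With (18), this gives $\mathrm{gap}(q)=o_P(K_n)$.

Suppose that $q(y_1+\dots+y_k=0)\ge1/2$. The $y_i$ are independent under $q$, so each of them takes some value with probability at least $1/2$. By (7), each marginal of $\beta$ then has divergence at least $\frac12\log m-\log2\ge\frac14\log m$ from the uniform law. Apply (5) to the marginal of $\alpha$, and use (18)–(20):
$$\begin{aligned}\mathrm{ELBO}(q)&\le\log\int e^{\sup_\beta\ell(\alpha,\beta)}d\alpha-\tfrac k4\log m\\&\le\ell^*-a\log m-\tfrac k4\log m+O_P(1)\\&\le\ell^\circ+\log v_0-K_n/8+o_P(K_n).\end{aligned}$$
The last line uses $k/4-1\ge k/8$. This contradicts (21). So with probability tending to one, $q(y_1+\dots+y_k=0)<1/2$.

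Under $q$, the blocks $\alpha$ and $\beta$ are independent. Given any $\alpha$ with $j>J_0$, the cell therefore fails to be good with probability at least $1/2$. By (18) and (20), the conditional mean of $\ell$ is at most
$$\tfrac12(\ell^*+V)+\tfrac12(\ell^\circ-n\varepsilon^2)\le\ell^\circ+V-n\varepsilon^2/4$$
with probability tending to one. For $j\le J_0$ we have $\ell\le\ell^\circ+V$. Comparing with (21),
$$\mathrm{KL}(q\|\Pi)+\tfrac14n\varepsilon^2\,q(j>J_0)\le2\Lambda+V+2 .$$
Hence $\mathrm{comp}(q)=O_P(C_n)$ and $q(j>J_0)=o_P(1)$.

*Step 5: the predictions differ.* For a new observation from $p_\theta$, the mean of $x^{j^*}$ is $\varepsilon\min\{\varphi,1\}1\{j=j^*\}$. This mean is $(1-o_P(1))\varepsilon$ under $p_{\rm exact}$. By (19) and Step 4, it is $o_P(\varepsilon)$ under $p_q$. This proves the second half of (4), so (2) fails. Since $H\ge\mathrm{TV}$ and $H(p_0,p_{\rm exact})\le4\varepsilon$, (3) fails too. Part 1 is proved.

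*Part 2.* For large $n$, take
$$\varepsilon=\tfrac14,\qquad m=n,\qquad a=k=\big\lfloor\tfrac12\min\{d_n,\sqrt n\}\big\rfloor,\qquad K_n=C_n=a\log n .$$
Then $C_n=o(n)$ and $K_n^2C_n/n\to\infty$, so the construction applies.

Let the likelihood ignore the remaining $d_n-a-k$ coordinates. They only subtract a nonnegative term from the ELBO, so the marginal of $q$ on $(\alpha,\beta)$ still satisfies (21). The log posterior density has Lipschitz constant $O(n/\zeta)=O(n^{7/2})$. Thus Assumption 3 holds with $T=[0,1]^{d_n}$ and $b=4$. Assumption 2 holds with $B=3$ and implies Assumption 1. ∎
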